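# How Many Stages Does It Take to Transfer Optimality? Sharp Universal Constants for the Label Homotopy

Claude

*Autonomous unpublished manuscript*

## Abstract

The label homotopy moves a trained regressor to a new task by interpolating the labels and retraining in $\gamma$ stages. Fine-tuning is the case $\gamma=1$. We ask how much of the range of the continuous homotopy is guaranteed to remain within reach of $\gamma$ stages, and we answer exactly. Suppose that the source task is fitted exactly and that its minimizer can be continued to every target within distance $R$. Then, for every smooth model and every parameterization, $\gamma$ stages reach all targets within distance $r_\gamma R$, where

$$r_1=1/2,\qquad r_2\approx0.696,\qquad r_3\approx0.783,\qquad r_\gamma=\sqrt3/2-\Theta(2^{-\gamma}).$$

No model-independent schedule does better, for any $\gamma$. Beyond distance $\frac{\sqrt3}{2}R$, no bounded number of stages suffices, even if the schedule is tailored to the model. We also determine the constants when the source is fitted inexactly, and we bound the number of gradient steps needed per stage.

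## 1 Introduction

Homotopy methods solve a hard problem by deforming a solved one into it and following the solution (Allgower & Georg, 1990). Gargiani et al. (2020a) applied this idea to transfer learning. For regression, they interpolate linearly between source and target labels and solve $\gamma$ intermediate problems, each warm-started from the previous one. They observe that $\gamma=1$ is ordinary fine-tuning, and suggest that further stages pay off when the tasks are far apart. Their guarantee requires $\gamma\ge\delta/B$, where $\delta$ bounds the speed of the minimizer and $B$ is the radius of a ball of strong convexity around it.

This guarantee does not say what the additional stages gain. In particular, $\delta/B$ can be made arbitrarily large by reparameterizing the model. We therefore ask: *if infinitely many stages reach every target within distance $R$, how far do $\gamma$ stages reach?* Nothing is assumed about the conditioning of the model, so one might expect no guarantee at all. Instead, the answer is a sequence of universal constants. After reviewing earlier work (Section 2) and the algorithm (Section 3), we establish the following results.

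1. An explicit schedule with $\gamma$ stages reaches distance $r_\gamma R$ for every model. For an exactly fitted source, fine-tuning alone covers half of the range (Theorem 4.7). Finitely many gradient steps per stage suffice (Proposition 4.8).

2. Every constant $r_\gamma$ is optimal among schedules that do not depend on the model (Theorem 4.9).

3. The limit $r_\infty$ is strictly smaller than one. Beyond it, the number of stages is unbounded even for the best schedule, already for two parameters and three samples (Theorem 4.10).

Section 5 draws consequences for the choice of schedule.

## 2 Related Work

**Step Lengths in Homotopy Methods.** The closest results are the bound $\Delta\lambda\le B/\delta$ of Gargiani et al. (2020a) and its extension to a local Polyak–Łojasiewicz condition (Gargiani et al., 2020b). Both limit the step by the size of a region in which the solver is assumed to behave well. Analyses of graduated optimization (Hazan et al., 2016) also assume such regions, and the analysis of transfer through intermediate tasks by Campagne et al. (2026) assumes a contractive solver. Step-length rules for Newton correctors use Lipschitz constants or condition numbers (Shub & Smale, 1993; Deuflhard, 2004). These results apply to other homotopies as well and need information along one path only. For the label homotopy, we replace the constants by a qualitative hypothesis on a ball of targets and obtain matching upper and lower bounds.

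**Geometry of Nonlinear Least Squares.** Least squares is projection onto the set of predictions. The regularity of this projection is described by the reach and the local feature size (Federer, 1959; Amenta & Bern, 1999; Leobacher & Steinicke, 2021). Geometric criteria exclude spurious minima below a given loss level (Demidenko, 2000; Chavent, 2009; Khinkis et al., 2018), and a ball that misses the medial axis meets a surface in at most one disc (Boissonnat & Cazals, 2001). Our one-stage guarantee for an exactly fitted source is a near relative of these facts. Lemma 4.5 adapts standard tools of this area, including the convex potential of Asplund (1969), to branches of local minimizers. We know of no precedent for the multi-stage constants, the threshold $r_\infty$, or the lower bounds. The example behind Theorem 4.10 exploits an almost unresponsive parameter, a phenomenon studied by Transtrum et al. (2011).

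## 3 Background

Fix the training inputs and collect the predictions of the model in a $C^2$ map $F:\mathbb R^d\to\mathbb R^N$. The loss for labels $y\in\mathbb R^N$ is

$$J(\theta,y)=\tfrac12\|F(\theta)-y\|^2 .$$

Let $\theta_0$ be a local minimizer for the source labels $y_s$. Up to a constant factor, the regression homotopy of Gargiani et al. (2020a, Eqs. 16–18) towards target labels $y_t$ is

$$H(\theta,\lambda)=J(\theta,y_\lambda),\qquad y_\lambda=(1-\lambda)y_s+\lambda y_t .$$

**Definition 3.1.** *The homotopy to $y_t$ is regular if there is a continuous path $\theta^*:[0,1]\to\mathbb R^d$ with $\theta^*(0)=\theta_0$ along which $\nabla_\theta H=0$ and $\nabla^2_\theta H\succ0$.*

This is the qualitative form of their assumptions of local strong convexity and strong regularity. By the implicit function theorem, the path is unique.

---

**Algorithm 1** Label homotopy with $\gamma$ stages

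1. **Input:** $\theta_0$ and a schedule $0=\lambda_0\le\lambda_1\le\dots\le\lambda_\gamma=1$.
2. **For** $i=1,\dots,\gamma$: let $\theta_i$ be the limit of the flow $\dot\theta=-\nabla_\theta H(\theta,\lambda_i)$ started at $\theta_{i-1}$.
3. **Return** $\theta_\gamma$.

---

A run *succeeds* if all these limits exist and $\theta_\gamma=\theta^*(1)$. Otherwise it *fails*.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1** (range). *The homotopy is regular for every target $y$ with $\|y-y_s\|<R$.*

**Assumption 4.2** (source fit). *The source residual satisfies $\|F(\theta_0)-y_s\|\le\varrho R$, where $0\le\varrho<1$.*

**Remark 4.3.** Both assumptions are invariant under smooth changes of parameters. The first holds for some $R>0$ whenever the source Hessian is positive definite. For example, the model $\sin(\omega x+\theta)$, sampled at $N\ge3$ equispaced points of one period, traces a circle of radius $\sqrt{N/2}$. With an exactly fitted source, this radius is its range.

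Translating and rescaling the outputs only changes the speed of the flows. From now on we take $y_s=0$ and $R=1$. We write $\mathbb B$ for the open unit ball and $r=\|y_t\|<1$ for the relative distance of the target.

### 4.2 Preliminaries

We first define the constants. Set

$$\ell=1+\varrho,\qquad \beta=\arccos(\ell/2)\in(0,\pi/3].$$

For $0\le a\le b<1$, let

$$\Phi(a,b)=\max_{\zeta\in\mathbb C,\ |\zeta|=1,\ \operatorname{Im}\zeta\ge0}\big\{2\arg(1+b\zeta)-\arg(1+a\zeta)\big\}.$$

**Lemma 4.4.** *The recursion*

$$r_0=0,\qquad \Phi(r_{i-1},r_i)=\beta \tag{1}$$

*defines a unique, strictly increasing sequence. Its first term and its limit are*

$$r_1=\sin\frac\beta2=\frac{\sqrt{1-\varrho}}2,\qquad r_\infty=\sin\beta=\frac{\sqrt{(1-\varrho)(3+\varrho)}}2 .$$

*Moreover, $2^i(r_\infty-r_i)$ converges to a positive number.*

*Proof.* Given in Appendix A. □

The recursion has a simple geometric meaning. Let the predictions form a circle in $\mathbb C$ with center $-1$ and radius $\ell$. The minimizer for a label $y$ lies at angle $\arg(1+y)$. A stage that starts at angle $\phi$ and has its optimum at angle $\chi$ has a sublevel set extending to angle $2\chi-\phi$. The circle leaves the unit disc at angle $\beta$. Thus (1) describes the longest step whose sublevel set stays in the closed disc. We will show that no model, in any dimension, is worse than this circle.

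For $y\in\mathbb B$, let $\Theta(y)$ be the endpoint of the homotopy to $y$, and define

$$p(y)=F(\Theta(y)),\qquad \Omega=\Theta(\mathbb B),\qquad M=\overline{F(\Omega)},\qquad U=\{\theta\in\Omega:F(\theta)\in\mathbb B\}.$$

Let $Y(\theta)$ be the set of labels in $\mathbb B$ for which $\theta$ is stationary.

**Lemma 4.5.** *Under Assumption 4.1, the following hold.*

*(a) If $\theta\in\Omega$ and $z\in Y(\theta)$, then $\Theta(z)=\theta$, and*

$$\|F(\theta)-z\|\le\|x-z\|\qquad\text{for all }x\in M. \tag{2}$$

*(b) The set $U$ is open, and $\|F\|=1$ on its boundary. For each $m<1$, the set $\{\theta\in U:\|F(\theta)\|\le m\}$ is compact.*

*Proof.* Given in Appendix B.1. □

**Proposition 4.6** (comparison with the circle). *Under Assumptions 4.1 and 4.2, every $y\in\mathbb B$ satisfies*

$$1-\|p(y)\|^2\ge2\ell\big(\sqrt{1-\|y\|^2}-\cos\beta\big). \tag{3}$$

*In particular, $\Theta(y)\in U$ if $\|y\|<r_\infty$. Further, let $u$ be a unit vector, let $a\in\{0\}\cup[r_1,r_\infty)$, and let $b\in[a,1)$ satisfy $\Phi(a,b)\le\beta$. Then*

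$$\|x-bu\|\ge\|p(au)-bu\|\qquad\text{for all }x\in M\text{ with }\|x\|=1. \tag{4}$$

*Proof.* Given in Appendix B.2. □

### 4.3 Main Results

**Theorem 4.7** (reach of $\gamma$ stages). *Under Assumptions 4.1 and 4.2, if $0<r\le r_\gamma$, then Algorithm 1 succeeds with the schedule*

$$\lambda_i=\min\{1,\ r_i/r\}. \tag{5}$$

*Proof.* Given in Appendix C.1. □

The stages need not be solved exactly. The conditioning of the model affects their length, but the schedule stays the same.

**Proposition 4.8** (finitely many iterations). *In the setting of Theorem 4.7, suppose that $0\prec\mu I\preceq DF^\top DF\preceq LI$ on $U$, and that $\nabla_\theta^2H\preceq LI$ on $U\times[0,1]$. Replace each flow by $k$ gradient steps of size $1/L$. There is a constant $C$, depending only on $\varrho$, such that $k\ge C\frac L\mu\big(\gamma+\log\frac L\mu\big)$ implies*

$$H(\theta_\gamma,1)-H(\theta^*(1),1)\le2\Big(1-\frac{\mu}{1024L}\Big)^k .$$

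*Proof.* Given in Appendix C.2. □

For the lower bounds, call a model *admissible* if $F:\mathbb R^2\to\mathbb R^3$ is $C^\infty$, Assumptions 4.1 and 4.2 hold, and $\Theta(y)$ is the unique global minimizer for every $y\in\mathbb B$.

**Theorem 4.9** (every constant is sharp). *Fix $r\in(0,1)$ and a schedule. Suppose that some stage $i$ has $\lambda_{i-1}r<r_\infty$ and $\Phi(\lambda_{i-1}r,\lambda_ir)>\beta$. Then Algorithm 1 fails for some admissible model and some target of norm $r$. If $r>r_\gamma$, every schedule with $\gamma$ stages contains such a stage.*

*Proof.* Given in Appendix D.2. □

In Theorem 4.9 the model depends on the schedule. Beyond $r_\infty$, one model defeats all schedules of a given length, by a margin that does not depend on that length.

**Theorem 4.10** (no bound beyond $r_\infty$). *For every $r\in(r_\infty,1)$ there is $c=c(r,\varrho)>0$ with the following property. For every $\gamma$, there are an admissible model and a target of norm $r$ such that no schedule with $\gamma$ stages returns a point with*

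$$H(\theta_\gamma,1)<\min_\theta H(\theta,1)+c .$$

*This also holds for $\varrho=1$, with $r_\infty=0$.*

*Proof.* Given in Appendix D.3. □

The last statement shows that the condition $\varrho<1$ is necessary for any universal guarantee.

## 5 Consequences for the Choice of Schedule

### 5.1 Exactly Fitted Sources

For $\varrho=0$, recursion (1) gives the following values, rounded to three decimals.

| Stages $\gamma$ | 1 | 2 | 3 | 4 | $\gamma\to\infty$ |
|---|---|---|---|---|---|
| Guaranteed fraction $r_\gamma$ of the range | 0.500 | 0.696 | 0.783 | 0.825 | 0.866 |

The continuous homotopy therefore at most doubles the radius within which fine-tuning succeeds. If the homotopy is regular for all targets, fine-tuning succeeds for all targets and finds the same minimizers.

In this case the schedule requires no knowledge of $R$. Applying Theorem 4.7 with the smaller range $\|y_t-y_s\|/r_\gamma$ shows that $\lambda_i=r_i/r_\gamma$ works whenever $\|y_t-y_s\|\le r_\gamma R$. For two stages this is approximately $(0.72,\,1)$, and for three it is $(0.64,\,0.89,\,1)$.

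### 5.2 Equal Increments

As $r\uparrow r_\infty$, Lemma 4.4 and Theorems 4.7 and 4.9 show that the optimal model-independent number of stages is

$$\log_2\frac1{r_\infty-r}+O(1).$$

The schedule $\lambda_i=i/\gamma$ of Gargiani et al. (2020a) needs exponentially more. By (6) below, its last stage satisfies $\Phi(r-r/\gamma,r)\ge\arcsin r+r/\gamma$. By Theorem 4.9, it can succeed for all models only if $\gamma\ge r/(\beta-\arcsin r)$, which is of order $1/(r_\infty-r)$.

### 5.3 Distant Targets

The one-stage guarantee can be restarted along a regular homotopy of any length. Suppose that Assumptions 4.1 and 4.2 hold with each pair $(\theta^*(\lambda),y_\lambda)$ as the source. Then Algorithm 1 succeeds whenever every increment satisfies

$$\Delta\lambda\le\frac{R\sqrt{1-\varrho}}{2\|y_t-y_s\|}.$$

This rule involves neither $B$ nor $\delta$. Its constant is optimal, by Theorem 4.9 with $\gamma=1$.

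## 6 Conclusions

The reach of the label homotopy with finitely many stages is governed by universal constants. For an exactly fitted source, one stage covers half of the range, and each further stage roughly halves the remaining distance to $\sqrt3/2$. Past that threshold, the required number of stages depends on the model and can be arbitrarily large.

Our assumptions force $d\le N$, so they do not cover overparameterized networks. We also do not treat stochastic gradients or homotopies that move the inputs. The lower bounds concern gradient flow on constructed smooth models, and particular architectures may admit better constants.

## References

- E. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction.* Springer, 1990.
- N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discrete Comput. Geom.*, 1999.
- E. Asplund. Čebyšev sets in Hilbert space. *Trans. Amer. Math. Soc.*, 1969.
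- J.-D. Boissonnat and F. Cazals. Natural neighbor coordinates of points on a surface. *Comput. Geom.*, 2001.
- E. Campagne, Y. Amara-Ouali, Y. Goude, M. Mougeot, and A. Kalogeratos. Cascaded transfer: Learning many tasks under budget constraints. arXiv:2601.21513, 2026.
- G. Chavent. *Nonlinear Least Squares for Inverse Problems.* Springer, 2009.
- E. Demidenko. Is this the least squares estimate? *Biometrika*, 2000.
- P. Deuflhard. *Newton Methods for Nonlinear Problems.* Springer, 2004.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Transferring optimality across data distributions via homotopy methods. *ICLR*, 2020a.
- M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020b.
- E. Hazan, K. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
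- L. Khinkis, M. Crotzer, and A. Oprisan. Sizing up the regions of unique minima in the least squares nonlinear regression. *Math. Appl.*, 2018.
- G. Leobacher and A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. *Ann. Global Anal. Geom.*, 2021.
- B. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 1963.
- M. Shub and S. Smale. Complexity of Bézout's theorem I: Geometric aspects. *J. Amer. Math. Soc.*, 1993.
- M. Transtrum, B. Machta, and J. Sethna. Geometry of nonlinear least squares with applications to sloppy models and optimization. *Phys. Rev. E*, 2011.

## A Properties of the Recursion

Throughout the appendices, $\mathrm i$ is the imaginary unit. The real inner product, also on $\mathbb C=\mathbb R^2$, is written $\langle\cdot,\cdot\rangle$.

*Proof of Lemma 4.4.* If $\operatorname{Im}\zeta>0$, then $\arg(1+t\zeta)$ is strictly increasing in $t\in[0,1)$. Its maximum over $\zeta$ is $\arcsin t$. Hence $\Phi$ is continuous, nonincreasing in $a$, and strictly increasing in $b$, with

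$$\Phi(a,a)=\arcsin a,\qquad\Phi(0,b)=2\arcsin b,\qquad\Phi(a,b)\ge2\arcsin b-\arcsin a. \tag{6}$$

For $a<\sin\beta$, the equation $\Phi(a,b)=\beta$ therefore has exactly one solution, and it lies in $(a,\sin\beta)$. The values of $r_1$ and $r_\infty$ follow from (6).

Put $\xi_i=r_\infty-r_i$. For $a,b$ near $r_\infty$, Taylor's theorem gives, uniformly in $\zeta$,

$$2\arg(1+b\zeta)-\arg(1+a\zeta)=\arg\big(1+(2b-a)\zeta\big)+O\big((b-a)^2\big).$$

Thus $\beta=\arcsin(2r_{i+1}-r_i)+O(\xi_i^2)$, which means $\xi_{i+1}=\frac12\xi_i(1+O(\xi_i))$. The $\xi_i$ are positive and tend to zero, so they are summable, and $2^i\xi_i$ has a positive limit. □

## B Geometry of the Solution Map

### B.1 Proof of Lemma 4.5

By the implicit function theorem and compactness of $[0,1]$, a regular path persists under small changes of the target and depends on it in a $C^1$ way. Hence $\Theta$ is $C^1$, with $D\Theta=(\nabla_\theta^2J)^{-1}DF^\top$.

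(a) The set $Y(\theta)=\mathbb B\cap\big(F(\theta)+\ker DF(\theta)^\top\big)$ is convex. Its subset on which $\Theta(z)=\theta$ is nonempty and relatively closed. This subset is also relatively open. Indeed, for $z'\in Y(\theta)$ near such a $z$, there is only one stationary point near $\theta$, and both $\theta$ and $\Theta(z')$ qualify. So the subset is all of $Y(\theta)$.

Next let $P(z)=\langle z,p(z)\rangle-\frac12\|p(z)\|^2$. Stationarity gives $\nabla P=p$, so

$$\nabla^2P=DF(\nabla_\theta^2J)^{-1}DF^\top\succeq0 .$$

Thus $P$ is convex on $\mathbb B$. The inequality $P(z)\ge P(z')+\langle p(z'),z-z'\rangle$ rearranges to $\|p(z)-z\|\le\|p(z')-z\|$. Passing to the closure gives (2).

(b) Every $\theta$ is stationary for the labels $F(\theta)$. By (a),

$$U=\{\theta\in F^{-1}(\mathbb B):\Theta(F(\theta))=\theta\}.$$

This set is relatively closed in $F^{-1}(\mathbb B)$, and it is open by the same local uniqueness as in (a). Hence $\|F\|=1$ on its boundary. Finally, $\{\theta\in U:\|F(\theta)\|\le m\}$ is a closed subset of the compact set $\Theta(\{z:\|z\|\le m\})$. □

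### B.2 Proof of Proposition 4.6

**Step 1: the growth bound.** Fix $y\in\mathbb B$ and write $\theta=\Theta(y)$ and $p=p(y)$. Let $\mathcal N=\ker DF(\theta)^\top$. Subscripts $N$ and $T$ denote the components in $\mathcal N$ and $\mathcal N^\perp$. Put $h=\|p_T\|$ and $s=\sqrt{1-h^2}$. Since $y_T=p_T$, we have $h\le\|y\|$, and

$$Y(\theta)=\{p_T+n:\ n\in\mathcal N,\ \|n\|<s\}.$$

Apply (2) with $x=F(\theta_0)$. It gives $\|p_N-n\|\le\varrho+1=\ell$ for all such $n$. Hence

$$\|p_N\|\le\ell-s, \tag{7}$$

which is also true if $\mathcal N=\{0\}$. Consequently

$$D:=1-\|p\|^2=s^2-\|p_N\|^2\ \ge\ s^2-(\ell-s)^2=2\ell(s-\cos\beta)=:\bar D .$$

This proves (3).

**Step 2: a change of variables.** Now let $y=au$, so that $D\ge\bar D>0$. For $x\in M$ with $\|x\|=1$, put $W=2(x-p)/D$. Expanding squares gives, for every $z$,

$$\|x-z\|^2-\|p-z\|^2=D\big(1-\langle W,z\rangle\big). \tag{8}$$

We must therefore prove $b\langle W,u\rangle\le1$. We have two constraints on $W$:

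$$\langle W,p_T\rangle+s\|W_N\|\le1,\qquad \tfrac D4\|W\|^2+\langle W,p\rangle=1. \tag{9}$$

The first follows from (2) and (8) by maximizing over $z\in Y(\theta)$. The second restates $\|x\|=1$.

If $a=0$, then $p=p_N$, $s=1$ and $\|p\|\le\varrho$. By (9), $\|W_N\|\le1$ and $\frac D4\|W\|^2\le1+\|p\|$. Thus $\|W\|^2\le4/(1-\varrho)=r_1^{-2}$. Since $b\le r_1$ by (6), we are done in this case.

**Step 3: reduction to the plane.** Let $a\ge r_1$ and $\sigma=\sqrt{a^2-h^2}<s$. Define the planar vectors

$$w=\big(\langle W,p_T\rangle/h,\ \|W_N\|\big),\qquad\bar p=(h,s-\ell),\qquad\bar y=(h,\sigma),\qquad\bar z=(h,s),$$

taking the first coordinate of $w$ to be zero if $h=0$. Then $|w|\le\|W\|$ and $\bar D=1-|\bar p|^2$. By (7), $\langle w,\bar p\rangle\le\langle W,p\rangle$. Using (9) and $\|y_N\|=\sigma$, we get

$$\langle w,\bar z\rangle\le1,\qquad\tfrac{\bar D}4|w|^2+\langle w,\bar p\rangle\le1,\qquad\langle W,y\rangle\le\langle w,\bar y\rangle. \tag{10}$$

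The middle inequality says that $\bar x:=\bar p+\bar Dw/2$ satisfies $|\bar x|\le1$.

Identify the plane with $\mathbb C$ by a linear isometry such that $\bar z=-1$ and $\bar y=a\zeta$, with $|\zeta|=1$ and $\operatorname{Im}\zeta\ge0$. The point $\bar p$ lies at distance $\ell$ from $\bar z$ on the ray through $\bar y$. Hence

$$\bar p=-1+\ell e^{\mathrm i\phi},\qquad\phi=\arg(1+a\zeta).$$

**Step 4: the extremal point.** Let

$$x^*=e^{2\mathrm i\beta}=-1+\ell e^{\mathrm i\beta},\qquad w^*=2(x^*-\bar p)/\bar D .$$

Both $x^*$ and $\bar p$ are at distance $\ell$ from $\bar z$, so the planar version of (8) gives $\langle w^*,\bar z\rangle=1$. The first inequality in (10) thus means $\operatorname{Re}\bar x\ge\cos2\beta$. So $\bar x$ lies in the convex hull of the arc $\{e^{\mathrm i\psi}:|\psi|\le2\beta\}$.

On the other hand, $a\operatorname{Re}\zeta=-(h^2+\sigma s)\le-a^2$. Since $\beta\le\pi/3$,

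$$\operatorname{Re}\zeta\le-a\le-\sin\tfrac\beta2=\cos\big(\tfrac\pi2+\tfrac\beta2\big)\le\cos2\beta .$$

Hence $\arg\zeta\in[2\beta,\pi]$, and $x^*$ maximizes $\langle\cdot,\zeta\rangle$ over that convex hull. With (10), this gives

$$\langle W,u\rangle\le\langle w,\zeta\rangle\le\langle w^*,\zeta\rangle .$$

Finally, put $\chi=\arg(1+b\zeta)$. The hypothesis $\Phi(a,b)\le\beta$ gives $0\le\chi-\phi\le\beta-\chi\le\pi/3$. Therefore

$$\bar D\big(1-b\langle w^*,\zeta\rangle\big)=|x^*-b\zeta|^2-|\bar p-b\zeta|^2=2\ell|1+b\zeta|\big(\cos(\chi-\phi)-\cos(\beta-\chi)\big)\ge0 .$$

So $b\langle W,u\rangle\le1$, which proves (4). □

## C Upper Bounds

Write $u=y_t/r$. Under schedule (5), stage $i$ has labels $y_i=\min\{r_i,r\}\,u$. Put $p_i=p(y_i)$ and

$$G_i(x)=\tfrac12\|x-y_i\|^2-\tfrac12\|p_i-y_i\|^2 .$$

We have

$$G_i(x)\ge G_i(p_{i-1})\qquad\text{for all }x\in M\text{ with }\|x\|=1. \tag{11}$$

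If $y_{i-1}=y_i$, this follows from (2). Otherwise it is (4) with $a=r_{i-1}$ and $b=\min\{r_i,r\}$.

### C.1 Proof of Theorem 4.7

Assume inductively that $\theta_{i-1}=\Theta(y_{i-1})$. This point lies in $U$ by (3). If it is stationary for $y_i$, it equals $\Theta(y_i)$ by Lemma 4.5(a).

Otherwise, after a short time the flow is still in $U$ and has reached a value $g<G_i(p_{i-1})$ of $G_i\circ F$. On the set

$$S=\{\theta\in U:G_i(F(\theta))\le g\}$$

we have $\sup\|F\|<1$, since a limit of predictions on the unit sphere would contradict (11). By Lemma 4.5(b), $S$ is a compact subset of the open set $U$. The loss decreases along the flow, so the flow stays in $S$ for all time. Its limit points are stationary and lie in $U$. By Lemma 4.5(a), they all equal $\Theta(y_i)$. □

### C.2 Proof of Proposition 4.8

We derive two inequalities from (2), using $\|y_i\|\le\sqrt3/2<7/8$.

**Quadratic growth.** The point $z=y_i+(y_i-p_i)/16$ lies in $Y(\Theta(y_i))$. For $x\in M$, inequality (2) gives $2\langle x-p_i,y_i-p_i\rangle\le\frac{16}{17}\|x-p_i\|^2$. Hence

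$$G_i(x)\ge\|x-p_i\|^2/34. \tag{12}$$

**Gradient domination.** Let $\theta\in U$, $x=F(\theta)$ and $q=p_i-x$. Split $y_i-x=t+n$, with $t$ in the range of $DF(\theta)$ and $n$ orthogonal to it.

Suppose first that $\|t\|\le1/16$. Then $x+\frac{33}{32}n=y_i-t+n/32$ lies in $Y(\theta)$, so (2) gives $2\langle n,q\rangle\le\frac{32}{33}\|q\|^2$. It follows that

$$2G_i(x)=2\langle t+n,q\rangle-\|q\|^2\le2\|t\|\|q\|-\|q\|^2/33\le33\|t\|^2 .$$

If instead $\|t\|>1/16$, then $G_i(x)\le2\le512\|t\|^2$. Since $\|\nabla_\theta J\|^2=\|DF^\top t\|^2\ge\mu\|t\|^2$, both cases give an inequality of the type introduced by Polyak (1963):

$$G_i(F(\theta))\le\frac{512}\mu\|\nabla_\theta J(\theta,y_i)\|^2\qquad(\theta\in U). \tag{13}$$

**The iterates stay in $U$.** Put $m=\min_{0\le i\le\gamma}(1-\|p_i\|)$. By (3) and Lemma 4.4, $m\ge c_0\,2^{-\gamma}$ for some $c_0=c_0(\varrho)>0$. Suppose that stage $i$ starts in $U$, with a prediction within distance $\epsilon\le m/2$ of $p_{i-1}$.

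Join successive iterates by segments. While this polygon stays in $U$, the Hessian bound shows that moving a distance $l$ along a segment lowers the loss by at least $\frac l2\|\nabla_\theta J\|$. Here the gradient is taken at the start of the segment.

Suppose that the polygon first leaves $U$ at a point with prediction $x$. Then $x\in M$ and $\|x\|=1$, so $G_i(x)\ge m^2/34$ by (12). All earlier iterates of the stage have at least this value. By (13), their gradients have norm at least $m\sqrt\mu/132$. The polygon up to the exit has length at least $m/(2\sqrt L)$. The loss has therefore dropped by at least $m^2\sqrt{\mu/L}/528$.

However, $G_i$ is $2$-Lipschitz on $\mathbb B$, so (11) limits this drop to $2\epsilon$. For $\epsilon=m^2\sqrt{\mu/L}/2000$ this is a contradiction.

**Conclusion.** The whole stage thus stays in $U$, and (13) gives

$$G_i(F(\theta_i))\le2\big(1-\mu/(1024L)\big)^k .$$

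If $C$ is large enough, (12) yields $\|F(\theta_i)-p_i\|\le\epsilon$. Induction on $i$ completes the proof. □

## D Lower Bounds

### D.1 A Circular Arc with a Hook

Both examples follow the extremal circle slightly past the unit disc and then end it with a short hook. The following lemma also holds for $\varrho=1$ and $\beta=0$.

**Lemma D.1.** *Let $\beta<\beta'<\pi/2$. For all sufficiently small $\epsilon>0$, there is a smooth map $\Gamma:\mathbb R\to\mathbb C$ with the following properties.*

*(a) On $(-\infty,1]$, $\Gamma$ traverses the arc $\{-1+\ell e^{\mathrm i\phi}:-\pi/2<\phi\le\beta'\}$ with increasing $\phi$, and $\Gamma(0)=\varrho$.*

*(b) $|\Gamma'|\le2\epsilon$ on $[1,2]$, and $\Gamma$ is constant on $[2,\infty)$.*

*(c) For $|y|<1$, the function $V_y(v)=\frac12|\Gamma(v)-y|^2$ has exactly one critical point $v(y)$ in $(-\infty,2)$. It satisfies $V_y''(v(y))>0$, is the unique global minimizer, and depends smoothly on $y$.*

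*(d) If $|y|<1$ and $\arg(1+y)\le\beta'$, then $\Gamma(v(y))$ is the point of the arc at angle $\arg(1+y)$. If $|y|<1$ and $\arg(1+y)\ge\beta'$, then $V_y'\le10\epsilon$ on $\mathbb R$.*

*Proof.* Let $x'=-1+\ell e^{\mathrm i\beta'}$. Since $\ell>2\cos\beta'$, we have $|x'|>1$. At $\phi=\beta'$,

$$\langle x',e^{\mathrm i\phi}\rangle=\ell-\cos\beta'>0,\qquad\langle x',\mathrm ie^{\mathrm i\phi}\rangle=\sin\beta'>0 .$$

As $\phi$ decreases, the first quantity falls to zero while the second rises to $|x'|$. Choose $\phi_e<\beta'$ such that the first is positive on $[\phi_e,\beta']$ and the second exceeds $1$ at $\phi_e$.

We first use arc length, writing $\mathrm ie^{\mathrm i\phi}$ for the unit tangent and $\kappa=\phi'$ for the curvature. Continue the arc smoothly past $x'$ by a hook of length at most $\epsilon$. On the hook, let $\kappa$ decrease from $1/\ell$ to negative values, and stop when $\phi=\phi_e$. For small $\epsilon$, the following hold:

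- On the hook, $|\Gamma|>1$ and $\langle\Gamma,e^{\mathrm i\phi}\rangle>0$.
- On its initial part, where $\kappa\ge0$, we have $0<\phi<\pi/2$.
- At its end, $\langle\Gamma,\mathrm ie^{\mathrm i\phi}\rangle>1$.

Fix $|y|<1$ and put $\chi=\arg(1+y)\in(-\pi/2,\pi/2)$. On the arc, $V_y$ equals a constant minus $\ell|1+y|\cos(\phi-\chi)$. The only possible critical point there is the nondegenerate minimum $\phi=\chi$.

At a critical point on the hook, $y=\Gamma-\tau e^{\mathrm i\phi}$ for some real $\tau$, and $V_y''=1-\kappa\tau$. The first listed property forces $\tau>0$. So $V_y''>0$ if $\kappa\le0$.

Now let $\kappa>0$. The point $\Gamma-\ell e^{\mathrm i\phi}$ equals $-1$ at the start of the hook. On the initial part, its derivative $(1-\kappa\ell)\mathrm ie^{\mathrm i\phi}$ has nonpositive real part. Thus $\tau\ge\ell$ would imply $\operatorname{Re}y\le-1$. Hence $\tau<\ell$, and again $V_y''>0$.

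All critical points are therefore nondegenerate minima. Moreover, $V_y'<0$ near the start of the arc, and $V_y'>0$ at the end of the hook by the third property. So there is exactly one critical point, and it is the global minimizer. It depends smoothly on $y$ by the implicit function theorem.

Finally, reparameterize the curve so that (a) and (b) hold, with $\Gamma'\ne0$ on $(-\infty,2)$. This gives (c) and the first part of (d). If $\chi\ge\beta'$, then $V_y'\le0$ for $v\le1$. For $v\ge1$ we have $|V_y'|\le|\Gamma-y||\Gamma'|\le10\epsilon$. □

### D.2 Proof of Theorem 4.9

For any smooth diffeomorphism $\Psi:\theta\mapsto(v,t)$ of $\mathbb R^2$, the model

$$F(\theta)=(\Gamma(v),t)\in\mathbb C\times\mathbb R,\qquad\theta_0=\Psi^{-1}(0,0),$$

is admissible by Lemma D.1(c). We choose $\Gamma$ and $\Psi$ so that stage $i$ overshoots into the region $v\ge2$.

**The target.** Put $a=\lambda_{i-1}r$ and $b=\lambda_ir$. Let $\zeta$ attain $\Phi(a,b)$, and take $y_t=(r\zeta,0)$. With $\phi=\arg(1+a\zeta)$ and $\chi=\arg(1+b\zeta)$, the hypotheses give $\phi<\beta<2\chi-\phi$. Choose $\beta'$ with $\beta<\beta'<\min\{\pi/2,\,2\chi-\phi\}$. Then $|\beta'-\chi|<\chi-\phi$.

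Write $V=V_{b\zeta}$ and $v_a=v(a\zeta)$. The last inequality gives $V(1)<V(v_a)$, and so $V(2)<V(v_a)$ for small $\epsilon$. Also $V'(v_a)<0$.

**A descending path.** By Lemma D.1(c), the function $\max\{V,V(2)\}$ on $[v_a,3]$ first decreases strictly and is then constant. We can therefore choose a smooth function $E$ on $[v_a,3]$ such that:

- $E'<0$ on $[v_a,3)$, and $E>V$ on $(v_a,3)$;
- $E=V+\frac12(v-v_a)^2$ near $v_a$;
- $E=V+\frac12(3-v)^2$ near $3$.

The function $g=\sqrt{2(E-V)}$ is smooth on $[v_a,3]$ and vanishes at both ends. The function $m=-g/E'$ equals $1$ near $3$, so it also extends smoothly to $[v_a,3]$. Extend both to smooth functions on $\mathbb R$ with compact support.

**The parameterization.** Choose $\nu>0$ with $\nu\sup|m'|<1$, and define the diffeomorphism $\Psi$ by

$$v=\theta^{(1)}+\nu\,m(\theta^{(1)})\sin(\theta^{(2)}/\nu),\qquad t=g(v)+\theta^{(2)} .$$

On the segment $[v_a,3]\times\{0\}$, the gradient of $H(\theta,\lambda_i)=V(v)+\frac12t^2$ is

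$$(E',\ mE'+g)=(E',0).$$

Hence the flow from $(v,t)=(v_a,0)$ converges to $(v,t)=(3,0)$.

**Failure.** The stationary points of any stage are its global minimizer and the points with $v\ge2$ and $t=0$. The latter are stationary for all stages and optimal for none. If an earlier stage has no limit or ends at such a point, the run fails. Otherwise stage $i$ starts at $(v_a,0)$ and ends at $(3,0)$, so the run fails as well.

For the last assertion, let $r>r_\gamma$, and take the first $i$ with $\lambda_ir>r_i$. Then $\lambda_{i-1}r\le r_{i-1}<r_\infty$. Monotonicity gives $\Phi(\lambda_{i-1}r,\lambda_ir)>\Phi(r_{i-1},r_i)=\beta$. □

### D.3 Proof of Theorem 4.10

Here the minimizer itself enters the hook, where the loss barely restrains $v$. We couple $v$ to a second output, so that any sizeable step drags it into a trap.

**The target.** Choose $r'\in(r_\infty,r)$, and a point $y\in\mathbb C$ with $|y|=r'$ and $\arg(1+y)=\arcsin r'$. Put $\eta=\sqrt{r^2-r'^2}$ and $y_t=(y,\eta)$. Choose $\beta'\in(\beta,\arcsin r')$, and let $\lambda_*\in(0,1)$ satisfy $\arg(1+\lambda_*y)=\beta'$. Set $\Delta=(1-\lambda_*)/4$. None of these quantities depends on $\gamma$.

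**The model.** Let $K=6\gamma/(\Delta\eta^2)$, and take $\Gamma$ from Lemma D.1 with $10(1+K^2)\epsilon\le1$. Let $S$ be a smooth nondecreasing function with $S=1/K$ near $0$ and $S(t+1/K)=S(t)+1/K$. Then $t\le S(t)\le t+2/K$. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Define

$$t=\theta^{(1)},\qquad v=K\theta^{(1)}+\theta^{(2)},\qquad Z(v,t)=t+\omega(v)\big(S(t)-t\big),\qquad F(\theta)=\big(\Gamma(v),\ \eta Z(v,t)\big).$$

Both partial derivatives $Z_v$ and $Z_t$ are nonnegative. Since $Z=t$ for $v\le2$, Lemma D.1(c) shows that the model is admissible with $\theta_0=0$. The loss is

$$H(\theta,\lambda)=V_{\lambda y}(v)+\tfrac{\eta^2}2(Z-\lambda)^2 .$$

For $v\le2$, its flow satisfies

$$\dot\theta^{(2)}=-V_{\lambda y}'(v),\qquad\dot v=-(1+K^2)V'_{\lambda y}(v)+K\eta^2(\lambda-t). \tag{14}$$

For $v\ge2$, it satisfies

$$\dot\theta^{(2)}=\eta^2(\lambda-Z)Z_v,\qquad\dot t=\eta^2(\lambda-Z)(Z_t+KZ_v). \tag{15}$$

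Fix any schedule with $\gamma$ stages for which all limits exist. We regard these limits as points of the run.

**The run reaches $v=2$ early.** If the run has a first point with $v=2$, then $\dot v\ge0$ there. Since $V_{\lambda y}'(2)=0$, equation (14) gives $t\le\lambda$ at that point. We show that such a point exists, and that its $t$-coordinate $t_0$ satisfies

$$t_0\le\lambda_*+\Delta+3/K. \tag{16}$$

Some interval $[\lambda_{i-1},\lambda_i]$ overlaps $[\lambda_*,\lambda_*+\Delta]$ in length at least $\Delta/\gamma$. For this stage,

$$\lambda_{i-1}\le\lambda_*+\Delta,\qquad\lambda_i\ge\lambda_*,\qquad\lambda_i-\lambda_{i-1}\ge\Delta/\gamma .$$

If $v=2$ is reached by the end of stage $i-1$, then $t_0\le\lambda_{i-1}$ and (16) holds. Otherwise stage $i$ starts from a stationary point of the preceding loss with $v<2$. At that point $t=\lambda_{i-1}$ and $v=v(\lambda_{i-1}y)\ge0$.

Consider stage $i$ up to time $1$, stopping if $v$ reaches $2$. By Lemma D.1(d), $V'_{\lambda_iy}\le10\epsilon$. So $\theta^{(2)}$ decreases by at most $10\epsilon$, while $v$ increases by at most $2$. Since $Kt=v-\theta^{(2)}$, we obtain $K(t-\lambda_{i-1})\le3$. Equation (14) then gives

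$$\dot v\ge-1+\eta^2\big(K\Delta/\gamma-3\big)\ge2 .$$

Hence $v$ reaches $2$ by time $1$, and (16) holds.

**The run is then trapped.** The set $\{v\ge2,\ Z\le\lambda\}$ is forward invariant. Indeed, its points with $Z=\lambda$ are equilibria, and $\dot v>0$ at its other points with $v=2$. Increasing $\lambda$ enlarges the set, so the run stays in it through all later stages.

By (15), both $t$ and $\theta^{(2)}$ are nondecreasing from now on. Therefore $v\ge2+K(t-t_0)$, and $v>3$ once $t>t_0+1/K$. The interval $(t_0+1/K,\ t_0+2/K]$ contains a multiple of $1/K$. When $v>3$ and $t$ is near that multiple, $F$ is locally constant, so $t$ cannot pass it.

Thus $t\le t_0+2/K$ for the rest of the run. By (16), the final point satisfies

$$Z\le t_0+4/K\le\lambda_*+\Delta+7/K\le\lambda_*+3\Delta=1-\Delta .$$

The minimum of $H(\cdot,1)$ equals $\min V_y$. The final loss exceeds it by at least $c=\eta^2\Delta^2/2$, which does not depend on $\gamma$. □
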